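# Counterexamples and an optimal revealing poll step with vanishing radius for direct searches on discontinuous functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directional direct search method (dDSM) may converge to a point $x_*$ at which $f(x_*)<\lim_k f(x_k)$. The known remedies sample forever a ball of fixed radius around the incumbent solution. This note determines how fast that radius may shrink. The radius is required to tend to zero in every run, and to be $O(r_j)$ whenever the incumbent solutions converge at a given rate $O(r_j)$. Under this requirement, $f(x_k)\to f(x_*)$ can be guaranteed for branches of a given shape if and only if a series of volume densities of that shape diverges. One explicit randomized step, with at most one evaluation per iteration, attains this limit for all shapes at once. In particular, it recovers the convergence of values announced by Vicente and Custódio for two branches, while keeping a linear rate. In dimension at least two, no deterministic step does so, and no step with vanishing radius handles three branches.

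## 1 Introduction

Derivative-free optimization deals with problems
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)$$
in which only the values of $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are available, constraints being encoded by the value $+\infty$. A *directional direct search method* (dDSM) produces incumbent solutions $x_k$, whose limits along subsequences of unsuccessful iterations are called *refined points*. For discontinuous functions, the optimality conditions of Vicente and Custódio [9, Theorems 3.1 and 3.2] at a refined point $x_*$ rely on the equality
$$\lim_{k\to\infty}f(x_k)=f(x_*).\tag{1}$$

Sufficient conditions for (1) assume that $f$ is lower semicontinuous at $x_*$ and that an open neighborhood $B$ of $x_*$ is partitioned into *branches* $B_1,\dots,B_{n_B}$. The requirements of [2, 9] on the branches are used here in the following form.

- **(P1)** For each $i$, $\mathrm{cl}(B_i)=\mathrm{cl}(\mathrm{int}(B_i))$ and the restriction of $f$ to $B_i$ is Lipschitz-continuous.
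- **(P2)** For each $i$, $\mathrm{cl}(B_i)$ has the *exterior cone property*: each of its boundary points is the vertex of an open truncated circular cone disjoint from it.

The literature on (1) may be summarized as follows.

> **[9, Corollary 4.1]** announces (1) for a dDSM with dense refining directions, when $f$ has two Lipschitz branches satisfying (P2).

> **[2, Section 2 and Theorem 1]** refutes this statement with $n=1$. It recovers (1) under (P1), for any $n_B$, with the **Revealing Poll** step of [1], which draws random points in a ball of constant radius around $x_k$.

> **[3, Theorem 1]** replaces this step by a possibly deterministic *covering* step. It obtains (1) and local optimality at all refined points, with weaker requirements on the branches. Variable radii are allowed if they stay bounded away from zero [3, Section 4.3].

The exploration step of [5], designed for Lipschitz functions, also draws its length from a fixed distribution. With all these remedies, the trial points keep moving at a fixed scale, however fast the incumbent solutions converge. The present note asks whether this is necessary: *can the revealing radius tend to zero, and how fast?*

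The answer is a series test. Suppose that the branch containing $x_*$ has the shape of a set $L$ with tip at the origin, and let $\theta_L(s)$ be the fraction of the ball of radius $s$ occupied by $L$. Theorem 4 shows that some **Revealing Poll** step keeps the rate of convergence $(r_j)$ and guarantees (1) for this shape if and only if
$$\sum_{j}\theta_L(c\,r_j)=+\infty\qquad\text{for every }c>0.\tag{2}$$
This test extends the cone condition much as Wiener's criterion does in potential theory, with volumes in place of capacities.

Section 2 defines these notions. Section 3 constructs counterexamples which prove that (2) is necessary, that no vanishing radius handles $n_B=3$, and that randomness is needed at a linear rate. Section 4 introduces a step which proves that (2) is sufficient, and which therefore handles $n_B=2$ at any rate.

Several ideas are borrowed. The alternation of failed iterations and successful **Search** steps comes from [2], and a packing argument related to that of Lemma 5 appears in [3, Proposition 3]. Lowering a function where an algorithm does not sample is a classical device [8], and so is the use of divergent series of probabilities in random search [7]. The nested intervals in the proof of Theorem 3 follow Schmidt's games [6].

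## 2 Revealing rules with a vanishing radius

Throughout, $\mathcal B_s(x)$ is the closed ball of radius $s$ centered at $x$, $\mathcal B_s=\mathcal B_s(0)$, and $e_1,\dots,e_n$ is the canonical basis.

### 2.1 A dDSM with a general Revealing Poll step

Algorithm 1 is the sufficient decrease form of [2, Algorithm 1], with the usual threshold $\rho(\alpha_k)$ and with the choice of the revealing points left open.

> **Algorithm 1.** Choose $x_0$, $\alpha_0>0$, $0<\beta_1\le\beta_2<1\le\gamma$, and a continuous nondecreasing function $\rho:\,]0,\infty[\,\to\,]0,\infty[$ with $\rho(t)/t\to0$ as $t\searrow0$.
>
> For $k=0,1,\dots$, run the following steps in order.
>
> - **Search.** Evaluate a finite, possibly empty, set of points.
> - **Revealing Poll.** Evaluate the finite set selected by a *revealing rule*.
> - **Poll.** Evaluate $x_k+\alpha_kd$ for all $d$ in a finite positive spanning set $D_k$.
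>
> If the best point $t$ of a step satisfies $f(t)<f(x_k)-\rho(\alpha_k)$, the iteration is successful: skip the remaining steps, set $x_{k+1}=t$ and take $\alpha_{k+1}\in[\alpha_k,\gamma\alpha_k]$. If no step succeeds, set $x_{k+1}=x_k$ and take $\alpha_{k+1}\in[\beta_1\alpha_k,\beta_2\alpha_k]$.

A revealing rule is any measurable function of a random seed and of the history of the run, function values included. An *instance* specifies all the other choices, which may depend on the past but not on future random draws.

The executions of the **Revealing Poll** step are named *calls* and are numbered $j=0,1,\dots$ Call $j$ occurs at iteration $k(j)$, has *center* $y_j=x_{k(j)}$ and evaluates a set $T_j$. Its *radius* is $R_j=\max_{t\in T_j}\|t-y_j\|$, or $0$ if $T_j$ is empty. Without a **Search** step, $k(j)=j$.

**Assumption 1.** The function $f$ is Borel measurable and bounded below, $f(x_0)<+\infty$, and the set $\{f\le f(x_0)\}$ is bounded.

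This assumption is made for all runs, and $f_*$ denotes the limit of the nonincreasing sequence $(f(x_k))$.

**Lemma 1.** *One has $\alpha_k\to0$, and there are infinitely many calls. The sequence $(y_j)$ is bounded and accumulates at every refined point. For each $\tau<f_*$, only finitely many calls evaluate a point of $\{f<\tau\}$.*

*Proof.* The sum of $\rho(\alpha_k)$ over the successful iterations is at most $f(x_0)-f_*$. So $\alpha_k\to0$ along these iterations, if there are infinitely many. A success multiplies $\alpha_k$ by at most $\gamma$ and a failure by at most $\beta_2$, hence $\alpha_k\to0$. Infinitely many iterations are thus unsuccessful, and each of them contains a call. All centers lie in $\{f\le f(x_0)\}$. Finally, once $\rho(\alpha_k)<f_*-\tau$, a revealing point with value below $\tau$ would give $f(x_{k+1})<f_*$, which is impossible. ∎

### 2.2 Rates and shapes

A *rate* is a nonincreasing sequence $r=(r_j)$ in $]0,1]$ with $r_j\to0$ and $\inf_j r_{j+1}/r_j>0$. The last condition mirrors the inequality $\alpha_{k+1}\ge\beta_1\alpha_k$.

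**Definition 1.** A rule is *local* if $R_j\to0$ almost surely, for every function and every instance. It *keeps the rate* $r$ if it is local, if $\#T_j\le N$ for some constant $N$, and if for every function and every instance, almost surely,
$$\|y_j-x_*\|=O(r_j)\ \text{ for some }x_*\quad\Longrightarrow\quad R_j=O(r_j).$$

A *shape* is a compact set $L\subset\mathbb R^n$ containing $0$. Its *density* is
$$\theta_L(s)=\frac{\mathrm{vol}(L\cap\mathcal B_s)}{\mathrm{vol}(\mathcal B_s)}.$$
Note that $\theta_{\lambda UL}(s)=\theta_L(s/\lambda)$ for $\lambda>0$ and $U$ orthogonal.

**Definition 2.** The function $f$ has an *$L$-branch* at $x$ if it is lower semicontinuous at $x$ and if, for some $\lambda>0$ and some orthogonal $U$, its restriction to $x+\lambda UL$ is continuous at $x$. A rule *reveals* $L$ if, for every function and every instance, almost surely (1) holds at all refined points where $f$ has an $L$-branch.

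A rule which keeps $r$ and reveals $L$ must thus deliver (1) even in runs that converge more slowly than $r$, or that do not converge.

The main examples of shapes, for $n\ge2$, are the *horns*
$$H_\varphi=\{(u,v)\in[0,1]\times\mathbb R^{n-1}:\ \|v\|\le u\,\varphi(u)\}.$$
Here $\varphi:[0,1]\to[0,1]$ is continuous and nondecreasing, and is positive and locally Lipschitz on $]0,1]$. A constant $\varphi$ gives a *cone*.

**Lemma 2.** *A horn $H_\varphi$ satisfies (2) if and only if $\sum_j\varphi(cr_j)^{n-1}=+\infty$ for every $c\in\,]0,1]$. For every rate, some horn violates (2).*

*Proof.* For $s\le1$, one has
$$[\tfrac s4,\tfrac s2]\times\{\|v\|\le\tfrac s4\varphi(\tfrac s4)\}\ \subset\ H_\varphi\cap\mathcal B_s\ \subset\ [0,s]\times\{\|v\|\le s\varphi(s)\}.$$
So $\theta_{H_\varphi}(s)$ lies between positive multiples of $\varphi(s/4)^{n-1}$ and $\varphi(s)^{n-1}$, which proves the first claim.

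For the second, let $M_i=\#\{j:r_j>2^{-i-1}\}$. Set $\varphi(0)=0$ and $\varphi(2^{-i})=2^{-M_i}$, and interpolate linearly. If $2^{-i-1}<r_j\le2^{-i}$, then $j<M_i$ and hence $\varphi(r_j)\le2^{-j}$. ∎

### 2.3 The step parameter cannot drive the radius

Natural candidates such as $R_j=\sqrt{\alpha_{k(j)}}$ or $R_j=1/\log(j+2)$ already fail on the function $F:\mathbb R\to\mathbb R$ of [2, Section 2.1]. This function satisfies $F(x)=(x+1)^2-2$ for $x\le0$ and $F(2x)=2F(x)$ for $x>0$. Its minimum over $[1,2]$ is $F(5/4)>0.9$.

**Proposition 1.** *Let $\omega:\,]0,\infty[\,\to[0,\infty[$ be nondecreasing with $\omega(t)\to0$ as $t\searrow0$. If a rule always satisfies $R_j\le\omega(\alpha_{k(j)}+\frac1{j+1})$, then some instance gives $x_k\to0$ and $F(x_k)\to0>F(0)$.*

*Proof.* Take $\alpha_0=\gamma=1$, $\beta_1=\beta_2=\frac12$, $D_k=\{-1,1\}$ and $\rho(t)=\min\{t,t^2\}$. Let $b_j=\max\{2^{-j},\omega(2^{-j}+\frac1{j+1})\}$, and choose $x_0\in\frac54 2^{\mathbb Z}$ with $x_0\ge5b_0$. At an iteration preceded by $j$ calls, the **Search** step proposes $x_k/2$ if $x_k\ge10b_j$, and is empty otherwise.

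By induction, such an iteration has $\alpha_k=2^{-j}$, $x_k\in\frac542^{\mathbb Z}$ and $x_k\ge5b_j$. Indeed, a nonempty **Search** step succeeds because $F(x_k)/2>x_k/5\ge\rho(\alpha_k)$. Otherwise all trial points lie in $[\frac45x_k,\frac65x_k]$, on which $x_k$ minimizes $F$, and the iteration fails. The conclusion follows from $0<y_j<10b_j\to0$. ∎

## 3 Counterexamples for all local rules

The counterexamples of this section share one mechanism. The method is first run on a Lipschitz function $g$, and the **Search** step leads it to a point $a$. A lower branch is then attached at $a$ in a region that the run has not sampled.

### 3.1 Construction of the objective functions

Let $S\subset\mathbb R^n$ be nonempty and compact, and let $g=\mathrm{dist}(\cdot,S)$. For a compact set $K$, define
$$f_K(x)=\begin{cases}-1&\text{if }x\in K,\\ g(x)&\text{otherwise.}\end{cases}$$
The functions $g$ and $f_K$ are lower semicontinuous and satisfy Assumption 1. If $K=a+(\lambda L\cap\mathcal B_\delta)$ with $\lambda,\delta>0$, then $f_K$ has an $L$-branch at $a$.

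A rule is said to *miss $L$ with probability greater than $p$* if, for some function $f_K$ of this form and some instance, the event
$$x_k\to a\quad\text{and}\quad f_K(x_k)\to0>-1=f_K(a)$$
has probability greater than $p$. Such a rule does not reveal $L$. In the rest of this section, $p\in\,]0,1[$ is arbitrary.

### 3.2 Construction of the dDSM instances

Let $\beta\in\,]0,1[$, and consider numbers $\eta_j$ and points $z_j$ with
$$0<\eta_j\le\beta^{2j},\qquad\eta_{j+1}\le\eta_j/3,\qquad g(z_j)=\eta_j.\tag{3}$$
Let $\rho$ interpolate linearly the values $\rho(\beta^j)=\eta_j$ and be constant on $[1,\infty[$. It is admissible, since $\rho(t)/t\le\beta^{j-1}$ on $[\beta^{j+1},\beta^j]$.

Take $x_0=z_0$, $\alpha_0=\gamma=1$ and $\beta_1=\beta_2=\beta$. The sets $D_k$ are any positive spanning sets of $2n$ unit vectors, fixed in advance. The **Search** step is empty at even iterations and proposes $z_{j+1}$ at iteration $2j+1$.

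**Lemma 3.** *Whatever the rule, the run on $g$ has $k(j)=2j$ and $y_j=z_j$. It evaluates exactly the points of the sets*
$$W_j=\{z_j\}\cup T_j\cup(z_j+\beta^jD_{2j}),\qquad j\in\mathbb N.$$
*If none of these sets meets $K$, then the run on $f_K$ with the same seed is identical, and $f_K(x_k)\to0$.*

*Proof.* Suppose that $x_{2j}=z_j$ and $\alpha_{2j}=\beta^j$. A success at iteration $2j$ requires $g(t)<\eta_j-\rho(\beta^j)=0$, so this iteration fails. The next **Search** step succeeds, because
$$g(z_{j+1})=\eta_{j+1}<\eta_j-\eta_{j+1}=g(z_j)-\rho(\beta^{j+1}).$$
The first claims follow by induction. The last one holds because $f_K=g$ outside $K$. ∎

The next construction discloses the limit $a$ only gradually. Fix a rate $r$, and let $\beta=\min\{\frac12,\inf_jr_{j+1}/r_j\}$. Let $S\subset\,]0,1[^n$ be compact, nowhere dense and of positive volume, for instance a product of fat Cantor sets. Let $\ell_j$ be the largest power of $2$ not exceeding $r_j$, and split $[0,1[^n$ into half-open dyadic cubes of side $\ell_j$.

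On each cube $Q$ of this partition that meets $S$, the continuous function $g$ takes the value $0$ and a positive value. There are finitely many such cubes. Hence the numbers $\eta_j$ can be chosen successively, satisfying the inequalities in (3), so that each of these cubes contains a point $z_j(Q)$ with $g(z_j(Q))=\eta_j$.

For $a\in S$, let $Q_j(a)$ be the cube of side $\ell_j$ containing $a$, and use the instance with $z_j=z_j(Q_j(a))$. Then
$$\|z_j-a\|\le\sqrt n\,r_j\qquad\text{and}\qquad\beta^j\le r_j/r_0.\tag{4}$$

**Lemma 4.** *Draw $a$ uniformly in $S$, independently of the seed, and run this instance on $g$. Let $N_j$ and $b_j$ be positive constants such that the event*
$$E=\{\#W_j\le N_j\ \text{ and }\ W_j\subset\mathcal B_{b_j}(a)\ \text{ for all }j\}$$
*has probability greater than $p$. If a shape $L$ and a number $\lambda>0$ satisfy*
$$\sum_jN_j\,(b_j/r_j)^n\,\theta_L(b_j/\lambda)<+\infty,\tag{5}$$
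*then the rule misses $L$ with probability greater than $p$.*

*Proof.* For $\delta>0$, let $K(a)=a+(\lambda L\cap\mathcal B_\delta)$ and $L_j=\lambda L\cap\mathcal B_{\min\{\delta,b_j\}}$. On $E$, a point $t\in W_j$ belongs to $K(a)$ only if $a\in t-L_j$.

The cube $Q_j(a)$ determines $z_0,\dots,z_j$, and $g$ does not depend on $a$. Thus $W_j$ depends only on $Q_j(a)$ and on the seed. Fix the seed, the index $j$ and a cube $Q$ of side $\ell_j$. The points $a\in Q\cap S$ for which $E$ holds and $W_j$ meets $K(a)$ are covered by at most $N_j$ translates of $-L_j$. There are $\ell_j^{-n}\le2^nr_j^{-n}$ cubes, so
$$\mathbb P\big(E\text{ holds and some }W_j\text{ meets }K(a)\big)\ \le\ \frac{2^n}{\mathrm{vol}(S)}\sum_jN_j\,r_j^{-n}\,\mathrm{vol}(L_j).$$

Since $\mathrm{vol}(L_j)\le\mathrm{vol}(\mathcal B_1)\,b_j^n\,\theta_L(b_j/\lambda)$, the right-hand side tends to $0$ as $\delta\searrow0$, by (5) and dominated convergence. For small $\delta$, the probability that no $W_j$ meets $K(a)$ therefore exceeds $p$. By Fubini's theorem, this remains true for some fixed $a\in S$. Lemma 3 and (4) conclude. ∎

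### 3.3 Shapes that cannot be revealed

**Theorem 1.** *If a shape $L$ violates (2), then every rule that keeps the rate $r$ misses $L$ with probability greater than $p$.*

*Proof.* Let $c>0$ satisfy $\sum_j\theta_L(cr_j)<+\infty$, and consider the run of Lemma 4. By (4) and Definition 1, the quantity $\sup_j\max_{t\in W_j}\|t-a\|/r_j$ is almost surely finite. It is thus at most some constant $C$ with probability greater than $p$. Apply Lemma 4 with $b_j=Cr_j$, $N_j=N+2n+1$ and $\lambda=C/c$. ∎

The next result allows any finite number of evaluations per call and an arbitrarily slow decay of the radius.

**Theorem 2.** *For every local rule, there is a rate such that each shape violating (2) for that rate is missed with probability greater than $p$. Consequently, if $n\ge2$, every local rule fails to ensure (1) for some lower semicontinuous function with three branches satisfying (P1) and (P2).*

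*Proof.* Consider the run of Lemma 4 with $r_j=2^{-j}$. Almost surely, each $W_j$ is finite and $\max_{t\in W_j}\|t-a\|\to0$. By Egorov's theorem, there is a positive nonincreasing sequence $b_j\to0$ such that $W_j\subset\mathcal B_{b_j}(a)$ for all $j$, with probability greater than $p$. Choosing each $N_j$ large enough gives $\mathbb P(E)>p$.

List each number $b_j/b_0$ exactly $\lceil N_j(b_j/r_j)^n\rceil$ times, add the numbers $2^{-i}$ for $i\in\mathbb N$, and sort the list in nonincreasing order. This yields a rate $(s_m)$. If $\sum_m\theta_L(cs_m)<+\infty$, then (5) holds with $\lambda=b_0/c$. This proves the first claim.

By Lemma 2, the rule misses some horn. Let $f_K$ be the corresponding function and let $B$ be a small open ball centered at $a$. Set $B_1=K\cap B$, and split $B\setminus K$ into the parts $B_2$ and $B_3$ on which $\langle x-a,e_2\rangle\ge0$ and $\langle x-a,e_2\rangle<0$. Then (P1) holds.

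Each $\mathrm{cl}(B_i)$ lies in $\mathrm{cl}(B)$ and in a half-space with $a$ on its boundary. This provides exterior cones at $a$, on the sphere $\partial B$, and along the hyperplane separating $B_2$ from $B_3$. The remaining boundary points lie on the lateral surface of the horn, away from its tip. There, this surface is locally a Lipschitz graph, with cones on both sides. Hence (P2) holds. ∎

### 3.4 A two-branch counterexample for deterministic rules

With a constant radius, deterministic points suffice [3]. This is no longer true when a linear rate must be kept.

**Theorem 3.** *Let $n\ge2$ and $q\in\,]0,1[$. Every deterministic rule that keeps the rate $r_j=q^j$ misses some cone. It thus fails to ensure (1) for a function with two branches satisfying (P1) and (P2).*

*Proof.* Use Lemma 3 with $S=[0,1]e_2$, $\beta=q$, $\eta_j=(q^2/3)^j$ and $z_j=\eta_je_1+\zeta_je_2$, where the numbers $\zeta_j\in[0,1]$ are chosen below. Each $W_j$ has at most $M=N+2n+1$ points and is determined by $\zeta_0,\dots,\zeta_j$. Fix an integer $h\ge1$ with $3(hM+1)q^h<1$.

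Nested closed intervals $I_i$ of length $q^{hi}$ are constructed from $I_0=[0,1]$. Given $I_i$, let $\zeta_j$ be its midpoint for $hi\le j<h(i+1)$. The corresponding sets $W_j$ contain at most $hM$ points, whose second coordinates cut $I_i$ into at most $hM+1$ pieces. One piece is longer than $3q^{h(i+1)}$. Center $I_{i+1}$ in that piece. It is then at distance at least $q^{h(i+1)}$ from all these coordinates.

Let $\zeta$ be the common point of the intervals and let $a=\zeta e_2$. Then $\|z_j-a\|\le q^j+q^{j-h}$, so $R_j=O(q^j)$. Hence there is a constant $C\ge1$ such that
$$\|t-a\|\le Cq^j\quad\text{and}\quad|\langle t-a,e_2\rangle|\ge q^{h+j}\qquad\text{for all }j\text{ and all }t\in W_j.$$
Take a constant $\varphi\in\,]0,q^h/C[$ and $K=a+H_\varphi$. Every $t\in K$ satisfies $|\langle t-a,e_2\rangle|\le\varphi\|t-a\|$, so no $W_j$ meets $K$, and Lemma 3 applies. Near $a$, the cone $K$ and its complement satisfy (P1) and (P2). ∎

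### 3.5 The obstruction does not come from the Search step

For horns, the same threshold limits any algorithm, even on a function such as $g(x)=\|x-a\|^2$.

**Proposition 2.** *Let $n\ge2$, and let $(w_j)$ be the trial points of a randomized algorithm run on a function $g$. Suppose that, for a fixed point $a$, almost surely $w_j\ne a$ for all $j$ and $\|w_j-a\|=O(r_j)$. If $H_\varphi$ violates (2), then some set $K=a+(\lambda UH_\varphi\cap\mathcal B_\delta)$ contains no trial point with probability greater than $p$. If the rate assumption is weakened to $w_j\to a$, the conclusion holds for some horn.*

On that event, lowering $g$ on $K$ does not alter the run.

*Proof.* Choose $C$ so that the event $E=\{0<\|w_j-a\|\le Cr_j\text{ for all }j\}$ has probability greater than $p$. By Lemma 2, there is $c\in\,]0,1]$ with $\sum_j\varphi(cr_j)^{n-1}<+\infty$, and in particular $\varphi(0)=0$. Let $\lambda=C/c$, and draw $U$ uniformly in the orthogonal group, independently of the run.

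On $E$, if $w_j\in K$, then the angle between $w_j-a$ and $Ue_1$ is at most $\psi_j=\varphi(\min\{cr_j,\delta/\lambda\})$. Given the run, this has probability at most $C_n\psi_j^{n-1}$, where $C_n$ depends only on $n$. The sum of these bounds tends to $0$ with $\delta$, and Fubini's theorem gives a suitable $U$.

For the last claim, Egorov's theorem provides a rate and a constant $C$ with $\mathbb P(E)>p$, and Lemma 2 provides the horn. ∎

## 4 An adapted dDSM attaining the limit

### 4.1 A Revealing Poll step driven by the displacement

Proposition 1 shows that the step parameter says too little about the distance to $x_*$. The rule below uses the past centers instead. Its *ordinary* calls assume that the centers converge at the rate $r$, with a constant estimated from the run. Its *exceptional* calls occur when this estimate changes or becomes too large. They sample the coarsest scale that no earlier exceptional call has sampled near the current center.

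> **Rule $\mathcal R(r)$.** At call $j$, let $\Lambda_j$ be the smallest positive integer such that
> $$\|y_{i'}-y_i\|\le\Lambda_jr_i\qquad\text{for all }0\le i\le i'\le j.$$
>
> - If $j\ge1$ and $\Lambda_j=\Lambda_{j-1}\le r_{j-1}^{-1/2}$, the call is *ordinary*. Set $\sigma_j=(\Lambda_j+1)r_j$.
> - Otherwise the call is *exceptional*. Its *label* $m_j$ is the smallest $m\in\mathbb N$ such that no exceptional call $i<j$ has both $m_i=m$ and $\|y_i-y_j\|\le r_m$. Set $\sigma_j=2r_{m_j}$.
>
> Evaluate the single point $t_j=y_j+\sigma_j\xi_j$, where $\xi_j$ is uniform in $\mathcal B_1$ and independent of the past.

The rule reads no function value and requires no information on the branches.

### 4.2 Analysis of the adapted dDSM

The first lemma is deterministic. It shows that the rule samples every small scale $r_m$ around every accumulation point, although these points are unknown during the run.

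**Lemma 5.** *For every bounded sequence $(y_j)$, the following statements hold.*

1. *$\sigma_j\to0$.*
2. *If $\|y_j-x_*\|=O(r_j)$ for some $x_*$, then $\sigma_j=O(r_j)$.*
3. *For every accumulation point $x_*$ of $(y_j)$, there are a constant $C$ and pairwise distinct calls $j(m)$, defined for all large $m$, such that*
$$\mathcal B_{r_m}(x_*)\subset\mathcal B_{\sigma_{j(m)}}(y_{j(m)})\qquad\text{and}\qquad\sigma_{j(m)}\le Cr_m.$$

*Proof.* An ordinary call has $\sigma_j\le2\Lambda_jr_j\le2\sqrt{r_{j-1}}$. The centers of the exceptional calls with label $m$ are pairwise more than $r_m$ apart and lie in a bounded set. So each label is used finitely many times, and the first statement follows.

Under the hypothesis of the second statement, the nondecreasing integer sequence $(\Lambda_j)$ is bounded, hence eventually constant. All late calls are then ordinary, and $\sigma_j=O(r_j)$.

For the third statement, suppose first that finitely many calls are exceptional. Then $\Lambda_j$ is eventually equal to some $\Lambda$, so $\|y_i-y_m\|\le\Lambda r_m$ for all $i\ge m$. This gives $\|x_*-y_m\|\le\Lambda r_m$, and one may take $j(m)=m$ and $C=\Lambda+1$.

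Suppose now that infinitely many calls are exceptional. For an ordinary call $j$, let $e<j$ be the last exceptional call before it, which exists because call $0$ is exceptional. The calls $e+1,\dots,j$ are ordinary, so $\Lambda_j=\Lambda_{e+1}\le r_e^{-1/2}$ and
$$\|y_j-y_e\|\le\Lambda_jr_e\le\sqrt{r_e}.$$
Since $e\to\infty$ with $j$, the point $x_*$ is the limit of the centers of an infinite sequence of exceptional calls.

Fix $m$. All but finitely many calls of this sequence have a label larger than $m$. By minimality of the labels, their centers lie in the union of the balls $\mathcal B_{r_m}(y_i)$ over the exceptional calls $i$ with label $m$. This union is finite, hence closed, and so it contains $x_*$. Thus some call $j(m)$ with label $m$ satisfies $\|y_{j(m)}-x_*\|\le r_m$ and $\sigma_{j(m)}=2r_m$. These calls are distinct because their labels are. ∎

The next proof uses Lévy's extension of the Borel–Cantelli lemma [10, Section 12.15]. If $(\mathcal F_j)$ is a filtration and $E_j\in\mathcal F_{j+1}$, then almost surely, infinitely many $E_j$ occur if and only if $\sum_j\mathbb P(E_j\mid\mathcal F_j)=+\infty$.

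**Lemma 6.** *Let $A\subset\mathbb R^n$ be a Borel set, and run Algorithm 1 with $\mathcal R(r)$. Almost surely, if some accumulation point $x_*$ of $(y_j)$ satisfies*
$$\sum_m\frac{\mathrm{vol}(A\cap\mathcal B_{r_m}(x_*))}{\mathrm{vol}(\mathcal B_{r_m})}=+\infty,\tag{6}$$
*then $t_j\in A$ for infinitely many $j$.*

*Proof.* Let $\mathcal F_j$ be generated by the run before $\xi_j$ is drawn. Then
$$\pi_j:=\mathbb P(t_j\in A\mid\mathcal F_j)=\frac{\mathrm{vol}(A\cap\mathcal B_{\sigma_j}(y_j))}{\mathrm{vol}(\mathcal B_{\sigma_j})}.$$
Consider a realization in which some accumulation point satisfies (6). By Lemma 5, $\pi_{j(m)}$ is at least $C^{-n}$ times the $m$-th term of (6), for all large $m$. The calls $j(m)$ are distinct, so $\sum_j\pi_j=+\infty$, and Lévy's lemma applies. ∎

The calls $j(m)$ depend on the future of the run. This is harmless, because they only serve to bound $\sum_j\pi_j$ along each realization.

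**Theorem 4.** *For every rate $r$, the rule $\mathcal R(r)$ keeps $r$. Moreover, for every shape $L$, the following statements are equivalent.*

1. *Some rule keeps $r$ and reveals $L$.*
2. *$\sum_j\theta_L(cr_j)=+\infty$ for every $c>0$.*
3. *The rule $\mathcal R(r)$ reveals $L$.*

*Proof.* Since $R_j\le\sigma_j$, Lemmas 1 and 5 show that $\mathcal R(r)$ keeps $r$. Hence the third statement implies the first. The first implies the second by Theorem 1.

Assume the second statement. Almost surely, the conclusion of Lemma 6 holds simultaneously for all sets $A=\{f<\tau\}$ with $\tau\in\mathbb Q$. Consider such a realization, and a refined point $x_*$ at which $f$ has an $L$-branch, with parameters $\lambda$ and $U$. Lower semicontinuity gives $f(x_*)\le f_*$.

Suppose that $f(x_*)<\tau<f_*$ for some rational $\tau$. For large $m$, the set $\{f<\tau\}$ contains $x_*+(\lambda UL\cap\mathcal B_{r_m})$. The $m$-th term of (6) is then at least $\theta_L(r_m/\lambda)$, so (6) holds. Infinitely many calls therefore evaluate a point of $\{f<\tau\}$, which contradicts Lemma 1. Thus $f(x_*)=f_*$. ∎

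Theorems 2 and 4 also show that these rules exhaust what local rules can do. For any local rule, whatever its number of evaluations, there is a rate $r$ such that $\mathcal R(r)$ reveals every shape revealed by that rule.

### 4.3 Cones, horns and semialgebraic branches

**Corollary 1.** *Run Algorithm 1 with $\mathcal R(r)$, for any rate $r$. Almost surely, (1) holds at every refined point at which $f$ is lower semicontinuous and has at most two branches satisfying (P1) and (P2).*

*Proof.* Say that $x_*\in B_1$. If $x_*\notin\mathrm{int}(B_1)$, then $x_*\in\mathrm{cl}(B_2)$. By (P1), $x_*$ is also a limit of points of $\mathrm{int}(B_1)$, which is disjoint from $\mathrm{cl}(B_2)$. So $x_*$ is a boundary point of $\mathrm{cl}(B_2)$, and (P2) applies. In all cases, $B_1$ contains a small closed circular cone with vertex $x_*$ and aperture $1/i$, for some integer $i\ge1$. These countably many shapes have a constant positive density near $0$, so they satisfy (2). ∎

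No density of the **Poll** directions is needed. By Theorems 2 and 3, when $n\ge2$, this corollary extends neither to three branches nor, at a linear rate, to deterministic rules.

**Corollary 2.** *Condition (2) takes the following forms.*

1. *For $r_j=q^j$ with $0<q<1$, it is equivalent to $\int_L\|x\|^{-n}\,dx=+\infty$.*
2. *For $r_j=(j+1)^{-\nu}$ with $\nu>0$, it is equivalent to $\int_L\|x\|^{-n-1/\nu}\,dx=+\infty$.*
3. *For $n\ge2$, it holds for all semialgebraic shapes with $0\in\mathrm{cl}(\mathrm{int}(L))$ if and only if $\sum_jr_j^{\,d}=+\infty$ for every integer $d\ge1$.*

*Proof.* Tonelli's theorem gives
$$\sum_j\theta_L(cr_j)=\frac1{\mathrm{vol}(\mathcal B_c)}\int_L\ \sum_{j:\,cr_j\ge\|x\|}r_j^{-n}\,dx.$$
The inner sum is bounded away from the origin. As $x\to0$, it has the exact order $\|x\|^{-n}$ in the first case and $\|x\|^{-n-1/\nu}$ in the second.

In the third case, necessity follows from Lemma 2 with $\varphi(u)=u^d$. Conversely, the radius of the largest ball contained in $L\cap\mathcal B_s$ is a positive semialgebraic function of $s$. A semialgebraic function of one variable is bounded by a power near $+\infty$ [4, Proposition 2.6.1]. Applied to the reciprocal of this radius as a function of $1/s$, this shows that the radius is at least $s^d$ for some $d\ge1$ and all small $s$. Hence $\theta_L(s)\ge s^{nd}$ for small $s$. ∎

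For example, by Lemma 2, the cusp $\|v\|\le u^{1+\mu}$ with $\mu>0$ can be revealed at the rate $(j+1)^{-\nu}$ exactly when $\nu\mu(n-1)\le1$. A linear rate reveals no such cusp, but it reveals the horn with $\varphi(u)=(1-\log u)^{-1/(n-1)}$, which contains no cone at its tip. The single rate $r_j=1/\log(j+3)$ gives (1) for any number of semialgebraic branches satisfying (P1).

### 4.4 The new rule handles the counterexample of [2]

Run Algorithm 1 on $F$ with any rule $\mathcal R(r)$. As in [2], let the **Search** step propose $x_k/2$ at odd iterations, as long as $x_k>0$. Suppose that all incumbent solutions stay positive. Then $f_*=0$, since otherwise $\rho(\alpha_k)\to0$ would make every late **Search** point successful, halving the value each time. As $F(x)\ge0.45x$ for $x>0$, it follows that $x_k\to0$, and (1) fails at the origin. By Corollary 1, this event has probability zero. Thus the method almost surely enters the lower branch, with a radius tending to zero.

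## 5 Discussion

This note characterizes the discontinuities that a dDSM can reveal with a vanishing radius, at each rate of convergence. It also gives a meaning to the restriction $n_B=2$ in [9, Corollary 4.1]. Under (P1) and (P2), in dimension at least two, two branches is exactly the number that local sampling can handle. For the wider classes of functions considered in [2, 3], a radius that does not tend to zero is unavoidable.

The positive results concern the equality (1) and do not claim the local optimality that a constant radius provides in [3]. They are asymptotic, and they are proved for the sufficient decrease version of the method. Two questions remain open: the exact counterpart of (2) for deterministic rules, and its counterpart when the revealing points must lie on a mesh.
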